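\documentclass{article}

\usepackage{amsmath, amsthm, amssymb, bm}
\usepackage{enumerate}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bc}{\bm{c}}
\newcommand{\bg}{\bm{g}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\bx}{\bm{x}}
\newcommand{\by}{\bm{y}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bt}{\bm{\theta}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\aff}{aff}

\title{Tight Query Bounds for Linear Model Extraction\\ via Optimal and Non-optimal Counterfactuals}
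\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Counterfactual explanations can disclose the model they explain. Otto, Kurtz, den Hertog and Birbil showed that a linear classifier in $\R^p$ can be extracted with one counterfactual query if the distance is a differentiable norm, and with $p+1$ queries otherwise. For robust counterfactuals, their bounds double. In this work, we determine the optimal number of queries for every norm. First, we show that it equals $\kappa$, one plus the largest dimension of a subdifferential of the norm at a non-zero point. This number is at most $p$, and it is $2$ for some non-differentiable norms in every dimension. Second, robust counterfactuals require exactly $\kappa$ queries as well, and exactly $\kappa+1$ if the robustness set is secret. Third, we drop the assumption that counterfactuals are optimal. If the answers are boundary points whose distance is within a factor $\alpha>1$ of the optimum, then $p+O(\alpha\sqrt p)$ queries suffice in expectation for exact extraction. This is optimal up to an absolute constant for every norm and every $\alpha$. When factual queries are also available, the optimal total is $\Theta(p\log(2+\alpha^2/p))$. Hence, the norm affects the order of the query complexity only if the counterfactuals are exactly optimal.
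\end{abstract}

\section{Introduction}
A counterfactual explanation tells the subject of an automated decision which small change of the input would have reversed it \citep{wachter2017}. It also tells an attacker where the decision boundary is. The owner of a model therefore needs to know how many explanations it takes to extract the model, and which design choices increase this number. Such a comparison of designs requires lower bounds as well as attacks.

Extraction from factual queries was studied by \citet{lowd2005}, who approximate linear classifiers by line searches, and by \citet{tramer2016} for further model classes. \citet{aivodji2020} train surrogate models on counterfactuals, and \citet{wang2022} additionally query the counterfactual of a counterfactual. Guarantees for convex decision regions and for decision trees are given by \citet{dissanayake2024} and \citet{khouna2025}, respectively. In learning theory, \citet{mansouri2025} analyze oracles that return a closest example of the opposite class, and \citet{ravari2026} study the learning of half-spaces when such examples are perturbed.

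The closest work to ours is by \citet{otto2026}; see \citet{vidal2026} for its place in the literature. They recover a hyperplane in $\R^p$ from one counterfactual under a differentiable norm (their Theorem~8), and from $p+1$ counterfactuals under any other norm (Theorem~14). Both results assume that the first query misses the hyperplane, and their worst-case count without this assumption is $2p-1$. For robust counterfactuals, they add a factual query to each query (Theorem~17 and Corollary~21). They prove no matching lower bounds, and they leave non-optimal counterfactuals as an open direction. We are not aware of later improvements of these bounds.

In this work, we settle the query complexity in their model, and we extend exact extraction to boundary counterfactuals that are not optimal. We make three contributions:
\begin{enumerate}
\item We determine the exact number of counterfactual queries for every norm. It can be any integer from $1$ to $p$. The lower bound holds for adaptive randomized attacks that get factual queries for free.
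\item We show that robustness does not increase this number, and that hiding the robustness set increases it by exactly one. The doubling in \citet{otto2026} can thus be avoided.
\item We show that boundary counterfactuals with any approximation factor $\alpha$ allow exact extraction. For $1<\alpha=o(\sqrt p)$, the optimal expected number of queries is $(1+o(1))p$. For all $\alpha>1$, our upper and lower bounds match up to constants that depend on neither the norm, nor $p$, nor $\alpha$.
\end{enumerate}
All proofs are in Appendix~\ref{app:proofs}.

\section{Preliminaries}
Let $p\ge2$. The classifier has unknown parameters $\ba\in\R^p\setminus\{\bm 0\}$ and $b\in\R$, and its decision boundary is $H=\{\by\mid \ba^\top\by=b\}$. Distances are measured in a norm $f(\bx)=\|\bx\|$ with dual norm $\|\cdot\|^*$. For a linear subspace $A$, we write $\|\bx\|_A=\dist(\bx,A)$. We use the following standard identities \citep{rockafellar1997}:
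\begin{align}
\dist(\bx,H)&=|\ba^\top\bx-b|/\|\ba\|^*, \label{eq:dist}\\
\|\bx\|_A&=\max\{\bc^\top\bx\mid \bc\in A^\perp,\ \|\bc\|^*\le1\}, \label{eq:quot}\\
\partial f(\bv)&=\{\bc\mid \|\bc\|^*=1,\ \bc^\top\bv=1\}\qquad\text{if }\|\bv\|=1. \label{eq:subdiff}
\end{align}

The robustness set is a ball $\mathcal S=\{\bm s\mid\|\bm s\|_{N_2}\le\rho\}$ of a second norm, with $\rho>0$. We put $r(\ba)=\rho\|\ba\|_{N_2}^*$. The next two definitions are those of \citet{otto2026}, who compute counterfactuals over the closures of the classification regions.

\begin{definition}[Factual and Counterfactual Query]
A factual query returns $q_F(\bx)=1$ if $\ba^\top\bx\ge b$, and $q_F(\bx)=-1$ otherwise. A counterfactual (CF) query returns a point $q_{CF}(\bx)\in H$ closest to $\bx$.
\end{definition}

\begin{definition}[Robust Counterfactual Query]
A robust counterfactual (RCF) query returns a closest point $\by=q_{RCF}(\bx)$ for which $\by+\mathcal S$ lies in the closure of the class opposite to $\bx$. Equivalently, it returns a closest point of
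\[
H_{\bx}=\{\by\mid \ba^\top\by=b-q_F(\bx)\,r(\ba)\}.
\]
\end{definition}

A heuristic that ends with an exact line search reaches the boundary, but not necessarily at a closest point. We model this as follows.

\begin{definition}[Non-optimal Counterfactual Query]\label{def:alpha}
Let $\alpha\ge1$. An $\alpha$-CF query returns any $\by\in H$ with $\|\by-\bx\|\le\alpha\dist(\bx,H)$. An $\alpha$-RCF query is defined in the same way with $H_{\bx}$ in place of $H$.
\end{definition}

A \emph{mechanism} is a rule that selects one of the permitted answers, possibly depending on earlier queries. We work under two assumptions:
\begin{enumerate}
\item[(A1)] Every point of $\R^p$ can be queried, and answers are exact real vectors. The attacker knows $f$, and knows $\mathcal S$ unless we call it \emph{secret}.
\item[(A2)] An attack is an adaptive, possibly randomized, Borel measurable procedure. It succeeds if it stops and outputs $H$. Only queries are counted.
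\end{enumerate}
Once $H$ is known, one factual query tells which side has label $1$.

Our upper bounds hold against every mechanism. We say that $T$ queries of some type are \emph{necessary} if there are a random instance and a mechanism for which every attack with fewer than $T$ such queries, and any finite number of factual queries, succeeds with probability zero.

\begin{definition}[Corner Dimension]
The corner dimension of $f$ is $\kappa=1+\max_{\|\bv\|=1}\dim\partial f(\bv)$.
\end{definition}

\begin{example}\label{ex:kappa}
By \eqref{eq:subdiff}, we have $1\le\kappa\le p$. Differentiable norms have $\kappa=1$. Polyhedral norms, such as $\ell_1$ and $\ell_\infty$, have $\kappa=p$, attained at any vertex of the unit ball. Next, split the features into non-empty groups $G_1,\dots,G_k$ and let $f(\bx)=\max_j\|\bx_{G_j}\|_2$. Then $\partial f(\bv)$ is a simplex with one vertex for each group that attains the maximum, so $\kappa=k$.
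\end{example}

Table~\ref{tab:results} compares our results with the earlier bounds.

\begin{table}[h]
\centering\small
\begin{tabular}{|l||c|c|c|}\hline
Queries & \citet{otto2026} & Optimal number & Result\\ \hline\hline
CF, random start & $1$ or $p+1$ & $\kappa$ & Theorem~\ref{thm:CF}\\ \hline
CF, deterministic worst case & at most $2p-1$ & $p$ & Theorem~\ref{thm:det}\\ \hline
RCF, $\mathcal S$ known & $2$ or $2p+2$ & $\kappa$ & Theorem~\ref{thm:RCF}\\ \hline
RCF, $\mathcal S$ secret & -- & $\kappa+1$ & Theorem~\ref{thm:RCF}\\ \hline
$\alpha$-CF & -- & $\Theta(p+\alpha\sqrt p)$ & Corollary~\ref{cor:tight}\\ \hline
$\alpha$-CF and factual & -- & $\Theta(p\log(2+\alpha^2/p))$ & Corollary~\ref{cor:tight}\\ \hline
$\alpha$-RCF and factual, $\mathcal S$ secret & -- & $\Theta(p\log(2+\alpha^2/p))$ & Corollary~\ref{cor:robust}\\ \hline
\end{tabular}
\caption{Number of queries for exact extraction. Where two earlier bounds appear, they refer to differentiable and non-differentiable norms, and they include factual queries. The last three rows give expected numbers for $\alpha>1$.}
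\label{tab:results}
\end{table}

\section{Counterfactual Queries}
We first give an attack with $\kappa$ queries. Then we show that no attack does better.

\subsection{Extracting the Hyperplane}
\citet[Lemma~7]{otto2026} observed that one counterfactual confines the normal vector to a subdifferential. This is part (i) of the next lemma. Part (ii) measures any linear function of the normal vector with one further query, without crossing the hyperplane.

\begin{lemma}\label{lem:measure}
Let $G=\{\by\mid\bc^\top\by=\gamma\}$ with $\|\bc\|^*=1$, and let $\bc^\top\bx^0<\gamma$. Let $\by^0\in G$ be closest to $\bx^0$, and put $d_0=\|\by^0-\bx^0\|$ and $\bv=(\by^0-\bx^0)/d_0$.
\begin{enumerate}[(i)]
\item We have $\bc\in\partial f(\bv)$.
\item For every $\bu\in\R^p$, the point $\bx=\bx^0+\bu-\|\bu\|\bv$ satisfies
\[
\bc^\top\bx\le\bc^\top\bx^0\qquad\text{and}\qquad \bc^\top\bu=d_0+\|\bu\|-\dist(\bx,G).
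\]
\end{enumerate}
\end{lemma}

Only the directions parallel to $\partial f(\bv)$ have to be measured. This gives Algorithm~\ref{alg:exact}, which we also use for robust counterfactuals.

\begin{algorithm}[H]
\caption{Extraction from optimal (robust) counterfactuals}\label{alg:exact}
\begin{algorithmic}
\State \textbf{Input:} query $q\in\{q_{CF},q_{RCF}\}$, starting point $\bx^0$.
\State $\by^0\gets q(\bx^0)$, \ $d_0\gets\|\by^0-\bx^0\|$, \ $\bv\gets(\by^0-\bx^0)/d_0$
\State Choose a basis $\bu^1,\dots,\bu^k$ of the linear space parallel to $\aff\partial f(\bv)$
\For{$i=1,\dots,k$}
\State $\bx^i\gets\bx^0+\bu^i-\|\bu^i\|\bv$, \ $t_i\gets d_0+\|\bu^i\|-\|q(\bx^i)-\bx^i\|$
\EndFor
\State $\hat\ba\gets$ the unique point of $\aff\partial f(\bv)$ with $\hat\ba^\top\bu^i=t_i$ for all $i$
\State $\hat b\gets\hat\ba^\top\by^0$ if $q=q_{CF}$, and $\hat b\gets\hat\ba^\top\by^0-r(\hat\ba)$ if $q=q_{RCF}$
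\State \textbf{return} $\hat\ba,\hat b$
\end{algorithmic}
\end{algorithm}

\subsection{Optimal Number of Queries}
If $\ba\in\partial f(\bv)$, then every point has a counterfactual on the line through it in direction $\bv$ \citep[Lemma~11]{otto2026}. A mechanism that always uses this direction reveals one affine function of $(\ba,b)$ per query. The next lemma turns this into a lower bound. We state it for convex surfaces, since robust counterfactuals also involve the convex function $r(\ba)$.

\begin{lemma}\label{lem:dimension}
Let $C$ be a closed convex set with non-empty interior in a Euclidean space of dimension $k+1$. Consider a deterministic Borel procedure that adaptively evaluates at most $m<k$ affine functions at a hidden point $\bt$, asks finitely many yes/no questions about $\bt$, and outputs a point. Then the set of $\bt$ in the boundary of $C$ for which the output equals $\bt$ has $k$-dimensional Hausdorff measure zero.
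\end{lemma}

If $C$ is a half-space, the lemma concerns Lebesgue measure on a $k$-dimensional affine space. We call this the \emph{flat case}.

\begin{theorem}\label{thm:CF}
For every norm and every $\bx^0\notin H$, Algorithm~\ref{alg:exact} extracts $H$ with at most $\kappa$ CF queries. In particular, it succeeds with probability one if $\bx^0$ is drawn from a density. Moreover, $\kappa$ CF queries are necessary.
\end{theorem}

For the norm of Example~\ref{ex:kappa} with two groups, the number of queries drops from $p+1$ to $2$. Non-differentiability alone therefore gives almost no protection.

A deterministic attack cannot make sure that its first query misses $H$. In this case, the answer is the same for all norms.

\begin{theorem}\label{thm:det}
For every norm, there is a deterministic attack that extracts every hyperplane with at most $p$ CF queries. No deterministic attack does so with $p-1$ CF and factual queries in total.
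\end{theorem}

\section{Robust Counterfactual Queries}
A robust counterfactual lies on one of two hyperplanes parallel to $H$. \citet{otto2026} use factual queries to find out which one. By Lemma~\ref{lem:measure}(ii), all queries of Algorithm~\ref{alg:exact} have the same label, so this step is not needed. If $\mathcal S$ is secret, only the offset remains unknown. We obtain it from the counterfactual of a counterfactual, an idea due to \citet{wang2022}.

\begin{theorem}\label{thm:RCF}
For every pair of norms $\|\cdot\|$ and $\|\cdot\|_{N_2}$, the following hold.
\begin{enumerate}[(i)]
\item If $\mathcal S$ is known, Algorithm~\ref{alg:exact} extracts $H$ from every starting point with at most $\kappa$ RCF queries and no factual query. For every $\rho>0$, $\kappa$ RCF queries are necessary.
\item If $\mathcal S$ is secret, a deterministic attack extracts $H$ with at most $\kappa+1$ RCF queries and no factual query. Even if only $\rho$ is secret, $\kappa+1$ RCF queries are necessary.
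\end{enumerate}
\end{theorem}

\begin{example}
We revisit an instance of \citet{otto2026}: the hyperplane $2x_1-x_2=3$ with the $\ell_\infty$-distance, where $\mathcal S$ is the unit $\ell_1$-ball. The query $\bx^0=(3,0)$ returns $\by^0=(\frac43,\frac53)$, so $d_0=\frac53$ and $\bv=(-1,1)$. With $\bu^1=(1,1)$, we query $\bx^1=(5,0)$ and receive $(2,3)$. Hence, $t_1=\frac53+1-3=-\frac13$. The equations $\hat\ba^\top\bv=1$ and $\hat\ba^\top\bu^1=-\frac13$ give $\hat\ba=(-\frac23,\frac13)$, and then $\hat b=-\frac13-\frac23=-1$. This is the original hyperplane, found with two queries in total.
\end{example}

\section{Non-optimal Counterfactual Queries}
An $\alpha$-CF satisfies no optimality condition, and it does not reveal the distance to $H$. It does give a point of $H$, but the mechanism may try to return only points in the affine hull of its earlier answers. We first show how to prevent this, and then prove that the resulting attack is optimal.

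\subsection{Extracting the Hyperplane}
We scale so that $\|\ba\|^*=1$. Suppose that the answers so far span the affine space $\by^0+A\subseteq H$. To \emph{try} a vector $\bx$ means to query $\by^0+\bx$. The trial \emph{succeeds} if the answer lies outside $\by^0+A$. The answer is within distance $\alpha|\ba^\top\bx|$ of the query, so
\begin{equation}\label{eq:progress}
\alpha|\ba^\top\bx|<\|\bx\|_A\quad\Longrightarrow\quad\text{the trial of $\bx$ succeeds.}
\end{equation}
We thus need vectors that are far from $A$ and almost orthogonal to the unknown $\ba$. The contact points of John's ellipsoid provide them for every norm.

\begin{lemma}\label{lem:john}
Let $A\subseteq\R^p$ be a subspace of codimension $n\ge2$. There are distributions $\mu_A$ on vectors and $\nu_A$ on pairs of vectors such that, for all $\ba\in A^\perp$ with $\|\ba\|^*=1$:
\begin{enumerate}[(i)]
\item If $\bu\sim\mu_A$, then $\|\bu\|_A=1$ and $\E(\ba^\top\bu)^2\le1/n$.
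\item If $(\bu,\bu')\sim\nu_A$, then $\|\bu\cos\varphi+\bu'\sin\varphi\|_A\ge1/11$ for all $\varphi$, and $\E[(\ba^\top\bu)^2+(\ba^\top\bu')^2]\le6/n$.
\end{enumerate}
\end{lemma}

\begin{algorithm}[H]
\caption{Extraction from non-optimal counterfactuals}\label{alg:approx}
\begin{algorithmic}
\State $\by^0\gets$ the answer to the query $\bm 0$, \ $A\gets\{\bm 0\}$
\While{$\dim A<p-1$}
\State Try a vector drawn from $\mu_A$
\If{the trial fails}
\State Draw $(\bu,\bu')\sim\nu_A$ and put $\bx(\varphi)=\bu\cos\varphi+\bu'\sin\varphi$
\State Try $\bx(\varphi)$ for angles $\varphi\in[0,\pi]$ until a trial succeeds
\EndIf
\State $A\gets A+\R(\by-\by^0)$, where $\by$ is the answer in the successful trial
\EndWhile
\State \textbf{return} $\by^0+A$
\end{algorithmic}
\end{algorithm}

Without factual queries, the angles are drawn independently and uniformly. With factual queries, we start at $\varphi=0$ and bisect towards a zero of $\ba^\top\bx(\varphi)$, asking for the label after each failed trial. The latter is a line search in the spirit of \citet{lowd2005}.

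\begin{theorem}\label{thm:upper}
For every norm and every $\alpha\ge1$, Algorithm~\ref{alg:approx} stops with probability one and returns $H$. It does not need to know $\alpha$.
\begin{enumerate}[(i)]
\item With random angles, the expected number of $\alpha$-CF queries is at most
\[
p+44\sum_{n=2}^p\min\Big\{\frac{\alpha^2}{n},\frac{\alpha}{\sqrt n}\Big\}\ \le\ p+\min\{44\alpha^2\ln p,\ 88\alpha\sqrt p\}.
\]
\item With bisection, the expected total number of $\alpha$-CF and factual queries is $O(p\log(2+\alpha^2/p))$.
\end{enumerate}
\end{theorem}

Here and below, all implied constants are absolute. For fixed $\alpha$, giving up optimality thus adds only $O(\log p)$ queries to the bound $p+1$.

\subsection{Optimal Number of Queries}
To obtain a lower bound for every norm, we hide the normal vector in a section of the dual unit ball that has small diameter and large volume. The next lemma is a standard consequence of the ellipsoid theorem of \citet{milman1986}; compare \citet{litvak2006}. We include its short proof.

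\begin{lemma}\label{lem:section}
There is an absolute constant $c_0>0$ with the following property. Let $K$ be an origin-symmetric convex body in a space of dimension $m\ge1$, and let $n=\lceil m/2\rceil$. Then there are an $n$-dimensional subspace $L$ and a Euclidean norm $|\cdot|$ on $L$ such that $K\cap L$ lies in the unit ball of $|\cdot|$ and, for the associated volume, $\vol_n(K\cap L)\ge(c_0/\sqrt n)^n$.
\end{lemma}

The hard mechanism returns a point that is already known to lie on $H$, unless the query is very close to $H$. A volume argument shows that such queries are difficult to find.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold for every norm and every $\alpha>1$.
\begin{enumerate}[(i)]
\item At least $p$ $\alpha$-CF queries are necessary.
\item There are a random hyperplane and a mechanism for which every attack with at most $T$ $\alpha$-CF queries, at most $M$ factual queries, and success probability at least $1/2$ satisfies
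\[
T\ge c\,\alpha\sqrt p\;2^{-3M/p}.
\]
\end{enumerate}
\end{theorem}

By the \emph{optimal expected number} of queries, we mean the infimum, over attacks that succeed with probability one, of the expected number of queries for the worst instance and mechanism.

\begin{corollary}\label{cor:tight}
For every norm and every $\alpha>1$, the optimal expected number of $\alpha$-CF queries, without factual queries, is $\Theta(p+\alpha\sqrt p)$. If factual queries are allowed and counted, it is $\Theta(p\log(2+\alpha^2/p))$. For $\alpha=o(\sqrt p)$, both numbers equal $(1+o(1))p$.
\end{corollary}

For the $\ell_2$-norm, for instance, the number of queries jumps from $1$ at $\alpha=1$ to at least $p$ at every $\alpha>1$. The bound with factual queries carries over to robust counterfactuals.

\begin{corollary}\label{cor:robust}
Let $\alpha>1$ be known and $\mathcal S$ be secret. For every pair of norms, the optimal expected total number of $\alpha$-RCF and factual queries is $\Theta(p\log(2+\alpha^2/p))$.
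\end{corollary}

\begin{remark}\label{rem:overshoot}
The condition $\by\in H$ in Definition~\ref{def:alpha} cannot be dropped. Suppose that $\alpha>1$ and that answers may overshoot the boundary. Fix a unit vector $\bv$, and consider parameters with $\ba^\top\bv=1$ and $\|\ba\|^*\le\sqrt\alpha$. The mechanism may move along $\pm\bv$ and round each non-zero step length $|b-\ba^\top\bx|$ up to an integer power of $\sqrt\alpha$. A deterministic attack then has countably many possible transcripts. Hence, if $b$ has a density, every attack succeeds with probability zero.
\end{remark}

\section{Conclusion}
We determined how many counterfactual queries are needed to extract a linear classifier. For optimal counterfactuals, the answer is the corner dimension of the norm. Robustness adds nothing, and a secret robustness set adds one query. For non-optimal boundary counterfactuals, all norms behave alike up to constants. About $p$ queries are necessary and sufficient until the approximation factor reaches the order of $\sqrt p$.

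Several questions remain. Our lower bounds concern the exact recovery of real parameters, and approximate recovery may be cheaper. We did not analyze running time or numerical stability, and we did not treat categorical or immutable features. For fixed $\alpha>1$, our bounds leave an additive gap of $O(\log p)$. Finally, Corollary~\ref{cor:robust} gives only an upper bound when $\mathcal S$ is known.

\appendix

\section{Proofs}\label{app:proofs}
In each lower bound with a random instance, we bound the success probability of every deterministic attack. Averaging over the random seed gives the same bound for randomized attacks.

\subsection{Counterfactuals}

\begin{proof}[Proof of Lemma~\ref{lem:measure}]
By \eqref{eq:dist}, $d_0=\gamma-\bc^\top\bx^0=\bc^\top(\by^0-\bx^0)$. Hence $\bc^\top\bv=1$, and \eqref{eq:subdiff} gives (i). Since $\bc^\top\bu\le\|\bu\|$, we have
\[
\bc^\top\bx=\bc^\top\bx^0+\bc^\top\bu-\|\bu\|\le\bc^\top\bx^0<\gamma.
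\]
Therefore, $\dist(\bx,G)=\gamma-\bc^\top\bx=d_0-\bc^\top\bu+\|\bu\|$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:dimension}]
For each finite yes/no string, consider the procedure that reads its yes/no answers from this string. It stops with an arbitrary output if the string runs out or if it would exceed $m$ evaluations. The original success set is contained in the union of the success sets of these countably many procedures. We may thus assume that no yes/no questions are asked.

Let $S$ be the success set within the boundary of $C$. It is a Borel set. We use induction on $m$, for all $k>m$ and all $C$ simultaneously. If $m=0$, then $S$ has at most one point, and $k\ge1$.

Let $m\ge1$, and let $\ell$ be the first affine function. On each level set of $\ell$, the procedure agrees with one that uses $m-1$ evaluations. This settles the case of constant $\ell$. Otherwise, $I=\ell(\operatorname{int}C)$ is an open interval whose closure contains $\ell(C)$. We apply the induction hypothesis in two ways.
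\begin{itemize}
\item If $t$ is an endpoint of $I$, the flat case with $(m-1,k)$ shows that $S\cap\{\ell=t\}$ has $k$-dimensional measure zero. There are at most two such $t$.
\item If $t\in I$, the hyperplane $\{\ell=t\}$ meets the interior of $C$. It therefore meets the boundary of $C$ exactly in the relative boundary of $C\cap\{\ell=t\}$. The hypothesis with $(m-1,k-1)$ shows that $S\cap\{\ell=t\}$ has $(k-1)$-dimensional measure zero.
\end{itemize}

Now let $\bt$ be a boundary point with $\ell(\bt)\in I$. Choose $\bt'\in\operatorname{int}C$ with $\ell(\bt')=\ell(\bt)$, and put $\bm e=\bt'-\bt$. For $\bw$ in a small open ball $W\subseteq\bm e^\perp$ around $\bm 0$, let
\[
\psi(\bw)=\inf\{s\mid\bt+\bw+s\bm e\in C\}.
\]
This function is convex, with $\psi<1$ and $\psi(\bm 0)=0$. After shrinking $W$, it is finite and Lipschitz, and $\ell(\bt+W)\subseteq I$. The map $\Psi(\bw)=\bt+\bw+\psi(\bw)\bm e$ parametrizes a neighborhood of $\bt$ in the boundary of $C$.

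Since $\ell$ is constant along $\bm e$, the function $\ell(\Psi(\bw))=\ell(\bt+\bw)$ is affine and non-constant in $\bw$. Up to translation, $\Psi^{-1}$ is an orthogonal projection. By the second item, $\Psi^{-1}(S)$ thus meets every level set of this affine function in a $(k-1)$-dimensional null set. By Fubini's theorem, $\Psi^{-1}(S)$ is a null set in $W$. Since $\Psi$ is Lipschitz, $S\cap\Psi(W)$ is a null set too. Countably many such neighborhoods cover $S\cap\{\ell\in I\}$, and the first item covers the rest of $S$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:CF}]
Write $H=\{\by\mid\bc^\top\by=\gamma\}$ with $\|\bc\|^*=1$ and $\bc^\top\bx^0<\gamma$. Lemma~\ref{lem:measure} gives $\bc\in\partial f(\bv)$ and $t_i=\bc^\top\bu^i$. The difference of two points of $\aff\partial f(\bv)$ with these inner products lies in the span of the $\bu^i$ and is orthogonal to it, so it is zero. Hence, $\hat\ba=\bc$ and $\hat b=\gamma$. The number of queries is $1+\dim\partial f(\bv)\le\kappa$.

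For the lower bound, choose a unit vector $\bv$ for which $F=\partial f(\bv)$ has dimension $\kappa-1$. Draw $(\ba,b)$ uniformly from the $\kappa$-dimensional set $F\times[0,1]$. Since $\ba^\top\bv=1$, the hyperplane determines $(\ba,b)$. The mechanism returns
\begin{equation}\label{eq:along}
\bx+(b-\ba^\top\bx)\bv.
\end{equation}
This point lies on $H$, and it is closest to $\bx$ by \eqref{eq:dist}. A CF query evaluates one affine function of $(\ba,b)$, and a factual query is a yes/no question. The flat case of Lemma~\ref{lem:dimension} with $k=\kappa$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
Let $\|\ba\|^*=1$, and query $\bm 0$. If the answer is not $\bm 0$, continue with Algorithm~\ref{alg:exact}, for a total of at most $\kappa\le p$ queries. Otherwise $b=0$, and we maintain the following invariant: after $j$ queries, we know a subspace $A\subseteq H$ of dimension $j-1$. If $j=p$, then $A=H$.

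Let $j<p$. The convex function $\|\cdot\|_A$ is differentiable almost everywhere. Query a point $\bx\notin A$ where it is differentiable, and let $\by$ be the answer. There are three cases.
\begin{enumerate}[(a)]
\item If $\by=\bx$, replace $A$ by $A+\R\bx$. The invariant is preserved.
\item If $\by\in A$, then $\|\bx\|_A\le\|\bx-\by\|=|\ba^\top\bx|\le\|\bx\|_A$. So $\ba$ or $-\ba$ attains the maximum in \eqref{eq:quot}. Every maximizer is a subgradient of $\|\cdot\|_A$ at $\bx$, and hence equals the gradient. This determines $H$ after $j+1\le p$ queries.
\item Otherwise, $\bx\notin H$, and $A'=A+\R\by\subseteq H$ has dimension $j$. Apply Lemma~\ref{lem:measure} with $\bx^0=\bx$. The normal vector $\bc=\pm\ba$ vanishes on $A'$ and satisfies $\bc^\top\bv=1$. It is thus known as a functional on the $(j+1)$-dimensional space $A'+\R\bv$. Part (ii) of the lemma gives its values on a basis of a complement with $p-j-1$ further queries. The total is $p$.
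\end{enumerate}

For the lower bound, answer each CF query by the queried point and each factual query by $1$. After at most $p-1$ queries, these answers are correct for every hyperplane through all queried points. There is more than one such hyperplane.
\end{proof}

\subsection{Robust Counterfactuals}

\begin{proof}[Proof of Theorem~\ref{thm:RCF}]
\emph{Upper bounds.} Let $\|\ba\|^*=1$, and put $(\bc,b')=-q_F(\bx^0)(\ba,b)$ and $r=r(\ba)=r(\bc)$. Then
\[
H_{\bx^0}=\{\by\mid\bc^\top\by=b'+r\}\qquad\text{and}\qquad\bc^\top\bx^0\le b'<b'+r.
\]
Apply Lemma~\ref{lem:measure} with $G=H_{\bx^0}$. It gives $\bc^\top\bx^i\le\bc^\top\bx^0$, so $\bx^i$ has the same label as $\bx^0$, and $H_{\bx^i}=G$. As in the proof of Theorem~\ref{thm:CF}, we obtain $\hat\ba=\bc$ with at most $\kappa$ queries. This step does not use $\mathcal S$.

If $\mathcal S$ is known, then $\hat b=\bc^\top\by^0-r=b'$. If it is secret, query $\by^0$. This point has the opposite label to $\bx^0$, so the answer $\by'$ satisfies $\bc^\top\by'=b'-r$. Hence, $b'=\bc^\top(\by^0+\by')/2$.

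\emph{Lower bounds.} Take $\bv$, $F$ and the random pair $(\ba,b)$ from the proof of Theorem~\ref{thm:CF}. The mechanism returns
\[
\bx+\big(b-\ba^\top\bx-q_F(\bx)\,r(\ba)\big)\bv,
\]
which is a closest point of $H_{\bx}$. Put $\bt=(\ba,b,r(\ba))$. An RCF query can be simulated by one yes/no question, which gives the label, followed by one evaluation of an affine function at $\bt$.

If $\mathcal S$ is known, a successful attack determines $\bt$. This point lies on the boundary of the convex set
\[
C=\{(\ba,b,s)\in\aff F\times\R\times\R\mid s\ge r(\ba)\},
\]
whose ambient space has dimension $\kappa+1$. By Lemma~\ref{lem:dimension}, an attack with at most $\kappa-1$ RCF queries succeeds on a set of $\kappa$-dimensional measure zero. The projection of this set onto the coordinates $(\ba,b)$ is a Lebesgue null set. This proves (i).

For (ii), draw $\rho$ uniformly from $[1,2]$, independently of $(\ba,b)$. Then $\bt$ has a density on the $(\kappa+1)$-dimensional space $\aff F\times\R\times\R$. Consider an attack with at most $\kappa$ RCF queries. Since $\kappa\ge1$, we may assume that it makes at least one. The coefficient of $r(\ba)$ in the first affine evaluation is $\pm1$, so this evaluation and $(\ba,b)$ determine $r(\ba)$. The simulation can therefore output $\bt$ whenever the attack succeeds. By the flat case of Lemma~\ref{lem:dimension} with $k=\kappa+1$, this has probability zero.
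\end{proof}

\subsection{Non-optimal Counterfactuals}

\begin{proof}[Proof of Lemma~\ref{lem:john}]
Let $Y$ be a linear complement of $A$. Then $\|\cdot\|_A$ is a norm on $Y$. Choose an inner product $\langle\cdot,\cdot\rangle$ on $Y$, with norm $|\cdot|$, whose unit ball is the ellipsoid of maximal volume inside the unit ball of $\|\cdot\|_A$. The theorem of \citet{john1948} gives a finitely supported distribution $\mu_A$ on the contact points of the two balls with the following properties: for $\bu\sim\mu_A$ and all $\bx\in Y$,
\[
|\bu|=\|\bu\|_A=1,\qquad|\langle\bu,\bx\rangle|\le\|\bx\|_A,\qquad\E\langle\bu,\bx\rangle^2=|\bx|^2/n.
\]
On $Y$, we have $|\ba^\top\bx|\le\|\bx\|_A\le|\bx|$ by \eqref{eq:quot}. So $\ba^\top\bx=\langle\bar\ba,\bx\rangle$ for some $\bar\ba\in Y$ with $|\bar\ba|\le1$. This proves (i).

For independent $\bu,\bu'\sim\mu_A$, we have $\E\langle\bu,\bu'\rangle^2=1/n\le1/2$. By Markov's inequality, the event $\langle\bu,\bu'\rangle^2\le3/4$ has probability at least $1/3$. Let $\nu_A$ be the law of the pair conditioned on this event. The expectation in (ii) is then at most $3\cdot2/n$. Let $\bx=\bu\cos\varphi+\bu'\sin\varphi$, and assume by symmetry that $|\cos\varphi|\ge|\sin\varphi|$. Then
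\[
\|\bx\|_A\ge|\langle\bu,\bx\rangle|\ge|\cos\varphi|-\tfrac{\sqrt3}{2}|\sin\varphi|\ge\frac{1-\sqrt3/2}{\sqrt2}>\frac1{11}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Throughout, $\by^0+A\subseteq H$, and each iteration increases $\dim A$ by one. So the output is $H$, and there is one iteration for each codimension $n=p,\dots,2$. Fix an iteration, condition on everything before it, and put $t=\alpha/\sqrt n$.

By \eqref{eq:progress}, Lemma~\ref{lem:john}(i) and Markov's inequality, the first trial fails with probability at most $\min\{1,t^2\}$. In that case, a fresh pair $(\bu,\bu')$ is drawn. Let $R=\big((\ba^\top\bu)^2+(\ba^\top\bu')^2\big)^{1/2}$, so that $\E R\le\sqrt{6/n}$. If $R=0$, the next trial succeeds. Otherwise, $\ba^\top\bx(\varphi)=R\sin(\varphi-\varphi_0)$ for some $\varphi_0$. By \eqref{eq:progress} and Lemma~\ref{lem:john}(ii), the trial of $\bx(\varphi)$ succeeds whenever
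\begin{equation}\label{eq:angle}
\min_{j\in\mathbb Z}|\varphi-\varphi_0-j\pi|<\frac1{11\alpha R}.
\end{equation}

(i) A uniform angle satisfies \eqref{eq:angle} with probability $\min\{1,2/(11\pi\alpha R)\}$. Given the pair, the expected number of angles is at most $1+\frac{11\pi}{2}\alpha R$. Its average over the pair is at most $1+43t$. The expected cost of the iteration is thus at most
\[
1+\min\{1,t^2\}(1+43t)\le1+44\min\{t^2,t\}.
\]
Summing over $n$ and adding the initial query gives the first bound. The second follows from $\sum_{n=2}^p1/n\le\ln p$ and $\sum_{n=2}^p1/\sqrt n\le2\sqrt p$.

(ii) If the trial of $\bx(\varphi)$ fails, then $\ba^\top\bx(\varphi)\ne0$ by \eqref{eq:progress}. The label of $\by^0+\bx(\varphi)$ is the sign of this number. Since $\bx(\pi)=-\bx(0)$, a failure at $\varphi=0$ gives known and opposite signs at the ends of $[0,\pi]$. We repeatedly try the midpoint of the current interval and, after a failure, keep the half with a sign change.

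The $j$-th midpoint is within $\pi2^{-j}$ of a zero. By \eqref{eq:angle}, at most $1+\log_2(1+35\alpha R)$ midpoints are tried. Each angle costs at most two queries. By Jensen's inequality, the expected cost of the iteration is at most
\[
1+\min\{1,t^2\}\big(4+2\log_2(1+86t)\big)=1+O\big(\ln(1+t^2)\big).
\]
Finally, $1+\alpha^2/n\le(p/n)(1+\alpha^2/p)$ and $\sum_{n=1}^p\ln(p/n)\le p$. Hence,
\[
\sum_{n=2}^p\ln(1+\alpha^2/n)\le p+p\ln(1+\alpha^2/p).
\]
In both variants the expected cost is finite, so the algorithm stops with probability one.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:section}]
The case $m=1$ is clear, so let $m\ge2$ and $k=m-n\ge m/3$. We use two known results.
\begin{itemize}
\item There is an absolute constant $\beta>0$ such that, for every origin-symmetric convex body $K$ of dimension $m$, some origin-centered ellipsoid $\mathcal E$ has the following property: each of $K$ and $\mathcal E$ can be covered by at most $e^{\beta m}$ translates of the other. See \citet{milman1986} and \citet[Chapter~7]{pisier1989}.
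\item For $0<\tau<1$, the projection of a unit vector of Euclidean $\R^m$ onto a uniformly random $k$-dimensional subspace has squared length at most $\tau k/m$ with probability at most $(e\tau)^{k/2}$ \citep[Lemma~2.2]{dasgupta2003}.
\end{itemize}
Let $|\cdot|$ be the Euclidean norm with unit ball $\mathcal E$, and put $\varepsilon=e^{-3\beta-1}/3$. Let $L$ be a uniformly random $n$-dimensional subspace, and let $P$ be the orthogonal projection onto its orthogonal complement. For $\bz\neq\bm 0$, the second result with $\tau=\varepsilon^2m/k\le3\varepsilon^2$ gives
\[
\Pr\big(|P\bz|\le\varepsilon|\bz|\big)\le(3\varepsilon)^k=e^{-(3\beta+1)k}<e^{-\beta m}.
\]
By a union bound, we can fix $L$ such that $|P\bz|\ge\varepsilon|\bz|$ for all centers $\bz$ of the covering of $K$. Every $\bx\in K\cap L$ has a center $\bz$ with $|\bx-\bz|\le1$. Then $|P\bz|\le1$, and so $|\bx|\le D:=1+1/\varepsilon$.

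Next, $\mathcal E\cap L$ is covered by at most $e^{\beta m}\le e^{2\beta n}$ sets of the form $(\bz+K)\cap L$. Any two points of such a set differ by an element of $2(K\cap L)$, so the set lies in a translate of $2(K\cap L)$. Moreover, $\mathcal E\cap L$ contains a cube of side length $2/\sqrt n$. Hence,
\[
\vol_n(K\cap L)\ge2^{-n}e^{-2\beta n}(2/\sqrt n)^n.
\]
Dividing the Euclidean norm by $D$ proves the lemma with $c_0=e^{-2\beta}/D$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a unit vector $\bv$ and some $\bg\in\partial f(\bv)$.

(i) The set $F_\alpha=\{\ba\mid\ba^\top\bv=1,\ \|\ba\|^*\le\alpha\}$ has dimension $p-1$, because $\|\bg\|^*=1<\alpha$. Draw $(\ba,b)$ uniformly from $F_\alpha\times[0,1]$. The point \eqref{eq:along} lies on $H$. Its distance to $\bx$ is $|b-\ba^\top\bx|\le\alpha\dist(\bx,H)$, so it is a valid answer. The flat case of Lemma~\ref{lem:dimension} with $k=p$ proves the claim.

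(ii) For $\alpha<4$, the claim follows from (i) whenever $c\le1/4$. Let $\alpha\ge4$ and $\delta=12/\alpha$.

\emph{The instance.} Apply Lemma~\ref{lem:section} to $K=\{\bz\in\bv^\perp\mid\|\bz\|^*\le1\}$. This gives a subspace $L\subseteq\bv^\perp$ of dimension $n=\lfloor p/2\rfloor\ge p/3$ with a Euclidean norm $|\cdot|$. All volumes below refer to this norm. We have $|\bw|\le\|\bw\|^*$ for $\bw\in L$. Draw $\bz$ uniformly from $Z=K\cap L$, and put $\ba=\bg+\bz$ and $b=0$. Then $\ba^\top\bv=1$ and $\|\ba\|^*\le2$, and $H$ determines $\bz$.

\emph{The mechanism.} The mechanism maintains an affine subspace $\Lambda\subseteq L$ that contains $\bz$, starting with $\Lambda=L$. Let $\Lambda_0$ be the linear space parallel to $\Lambda$, and let $A=(\bg+\Lambda)^\perp$. Note that $A\subseteq H$. For a query $\bx$, put
\[
\gamma=\max\{\bw^\top\bx\mid\bw\in\Lambda_0,\ |\bw|\le1\}.
\]
\begin{enumerate}[(a)]
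\item If $|\ba^\top\bx|\ge\delta\gamma$, return a point of $A$ closest to $\bx$, breaking ties by the smallest $\ell_2$-norm. Leave $\Lambda$ unchanged.
\item If $|\ba^\top\bx|<\delta\gamma$, return $\bx-(\ba^\top\bx)\bv$. Replace $\Lambda$ by $\{\bz'\in\Lambda\mid(\bg+\bz')^\top\bx=\ba^\top\bx\}$. Since $\gamma>0$, the dimension of $\Lambda$ drops by one.
\end{enumerate}

\emph{Validity.} Both answers lie on $H$, and $\dist(\bx,H)\ge|\ba^\top\bx|/2$. The answer in (b) is at distance $|\ba^\top\bx|$ from $\bx$, so it is valid. For (a), note that $A^\perp=\R\ba+\Lambda_0$. Let $\bc=s\ba+\bw$ with $\bw\in\Lambda_0$ and $\|\bc\|^*\le1$. Then $|s|=|\bc^\top\bv|\le1$, and so $|\bw|\le\|\bw\|^*\le3$. By \eqref{eq:quot},
\[
\|\bx\|_A\le|\ba^\top\bx|+3\gamma\le\Big(1+\frac\alpha4\Big)|\ba^\top\bx|\le\frac\alpha2|\ba^\top\bx|\le\alpha\dist(\bx,H).
\]

\emph{The volume bound.} Fix a deterministic attack, and tell it after each query which case occurred. The transcript then determines $\Lambda$. Consider a transcript after which $\dim\Lambda=j$ and at most $T$ $\alpha$-CF queries and $M$ factual queries remain. We claim that the set of $\bz\in Z$ that produce this transcript and lead to success has $j$-dimensional volume at most
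\begin{equation}\label{eq:volume}
V(T,M,j)=2^M\binom Tj(2\delta)^j.
\end{equation}
Here $\binom Tj=0$ for $T<j$, and a point has $0$-dimensional volume one.

The claim is clear for $j=0$. For $j\ge1$, we use induction on $T+M$. If the attack stops, it succeeds for at most one $\bz$, which has volume zero. If it makes a factual query, there are two possible answers, and the volume is at most $2V(T,M-1,j)=V(T,M,j)$.

Suppose that it makes an $\alpha$-CF query $\bx$. All $\bz$ in case (a) give the same answer, so they contribute at most $V(T-1,M,j)$. In case (b), the answer is determined by $s=(\bg+\bz)^\top\bx/\gamma\in(-\delta,\delta)$. As a function of $\bz\in\Lambda$, the number $s$ is affine with a gradient of length one. Each of its level sets contributes a $(j-1)$-dimensional volume of at most $V(T-1,M,j-1)$. By Fubini's theorem and Pascal's rule, the total is at most
\[
V(T-1,M,j)+2\delta\,V(T-1,M,j-1)=V(T,M,j).
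\]
This proves the claim.

Apply \eqref{eq:volume} to the empty transcript, and use $\binom Tn\le(eT/n)^n$. The success probability is at most
\[
\frac{V(T,M,n)}{\vol_n(Z)}\le2^M\Big(\frac{24e\,T}{c_0\,\alpha\sqrt n}\Big)^n.
\]
If it is at least $1/2$, then $T\ge\frac{c_0}{48e}\,\alpha\sqrt n\,2^{-M/n}$. Since $n\ge p/3$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
The upper bounds are in Theorem~\ref{thm:upper}. Consider an attack that succeeds with probability one and has worst-case expected cost $Q$. By Theorem~\ref{thm:lower}(i), $Q\ge p$. Together with Theorem~\ref{thm:upper}(i), this gives the claim for $\alpha=o(\sqrt p)$.

By Markov's inequality, the attack succeeds within $2Q$ queries with probability at least $1/2$. Without factual queries, Theorem~\ref{thm:lower}(ii) gives $2Q\ge c\alpha\sqrt p$, so $Q=\Omega(p+\alpha\sqrt p)$. With factual queries, put $s=2Q/p\ge2$. The same theorem gives $2^{4s}\ge s2^{3s}\ge c\alpha/\sqrt p$. Together with $s\ge2$, this yields $s=\Omega(\log(2+\alpha^2/p))$.
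\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:robust}]
\emph{Upper bound.} Let $\|\ba\|^*=1$ and $r=r(\ba)$. Query any point, and then query the answer. This gives one point on each of the hyperplanes $\ba^\top\by=b\pm r$, and one factual query tells which is which. Write the two points as $\by^0\pm\bw$ with $\by^0\in H$ and $\ba^\top\bw=r$. Then $0<r\le\|\bw\|$. Put $\lambda=44\alpha\|\bw\|$.

We run Algorithm~\ref{alg:approx} with bisection from this $\by^0$. To try $\bx$, ask for the label $s$ and an $\alpha$-RCF $\by$ of the point $\by^0+\lambda\bx$. Use
\[
\tilde\by=\by^0+(\by+s\bw-\by^0)/\lambda
\]
as the answer. Since $\ba^\top\by=b-sr$, we have $\tilde\by\in H$. Every tried vector has $\|\bx\|_A\ge1/11$, so
\[
\|\tilde\by-\by^0-\bx\|\le\frac{\alpha(\lambda|\ba^\top\bx|+r)+\|\bw\|}{\lambda}\le\alpha|\ba^\top\bx|+\frac1{22}\le\alpha|\ba^\top\bx|+\frac{\|\bx\|_A}2.
\]
Thus, \eqref{eq:progress} holds for all tried vectors with $2\alpha$ in place of $\alpha$. The proof of Theorem~\ref{thm:upper} uses only this implication and the fact that the answers lie on $H$. The upper bound follows.

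\emph{Lower bound.} Both random hyperplanes in the proof of Theorem~\ref{thm:lower} satisfy $\ba^\top\bv=1$ and $\|\ba\|^*\le\alpha$ for a fixed unit vector $\bv$. Choose the secret radius $\rho=1/\|\ba\|_{N_2}^*$, so that $r(\ba)=1$. If $\by$ is an $\alpha$-CF of $\bx$, then $\by'=\by-q_F(\bx)\bv$ lies on $H_{\bx}$, and
\[
\|\by'-\bx\|\le\frac{\alpha|\ba^\top\bx-b|}{\|\ba\|^*}+1\le\alpha\,\frac{|\ba^\top\bx-b|+1}{\|\ba\|^*}=\alpha\dist(\bx,H_{\bx}).
\]
On these instances, an $\alpha$-RCF query can therefore be simulated by one $\alpha$-CF query and one factual query. The lower bound in Corollary~\ref{cor:tight} was proved on these instances, so it carries over with a loss of a factor of two.
\end{proof}

\end{document}
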